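\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{tw}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{A sharp noise threshold for adaptive pseudo-marginal parallel tempering with application to an age-structured model of varicella}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aggregated seroprevalence data lead to a likelihood that can be estimated with $M$ random points for each of the $N$ tested individuals. The pseudo-marginal method leaves the posterior invariant for every $M$. We determine how far this exactness extends to the adaptive parallel tempering algorithm with which Gwiazda, Miasojedow and Rosi\'nska calibrated an age-structured model. We consider a continuous model, a positive continuous prior on a box, and a limiting log-likelihood that is nowhere locally constant. As $N\to\infty$, almost sure convergence then has a sharp threshold in $M/N$: the largest variance of the estimated log-likelihood on the box has the critical value $5.41\ldots$ For smaller $M/N$ the sampler collapses onto finitely many points with positive probability, from every initial condition. The threshold is the same for every fixed number of temperatures, and it is set by the noisiest parameter, however unlikely that parameter is a posteriori. Below a second explicit threshold the collapse has probability one. With the unbounded priors used for varicella, it has positive probability for every $M$.
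\end{abstract}
\end{frontmatter}

\section{Introduction}

Serological surveys are a principal source of information on the force of infection $\lambda$. For a disease that confers lasting immunity, the proportion $q(t,a)$ of susceptible individuals of age $a$ at time $t$ satisfies
\begin{equation}\label{eq:model}
\partial_tq+\partial_aq=-\lambda_\theta(t,a)\,q,\qquad q(t,0)=1,
\end{equation}
where $\theta$ is an unknown parameter. Ages and dates are recorded in groups, so the likelihood depends on integrals of $q$.

Gwiazda, Miasojedow and Rosi\'nska \cite{GMR} replaced these integrals by averages over $M$ random points. By the pseudo-marginal principle \cite{AR}, their Markov chain has the exact posterior as a stationary marginal for every $M\ge1$. Thus $M$ appears to affect only efficiency. To analyse Polish varicella data they combined the estimator with adaptive parallel tempering \cite{MMV}. The resulting sampler, Algorithm~2 of \cite{GMR}, runs $L$ tempered chains. It steers the acceptance rates of proposals and swaps towards $0.1$ and $0.234$.

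In this paper we ask for which $M$ that sampler converges to the posterior. Noise in the likelihood is known to limit the attainable acceptance rate, and so to interfere with tuning \cite{MG}. One might expect that it is enough to control the noise where the posterior lives. One might also expect tempering to remove the difficulty, because it damps the noise. For almost sure convergence, both expectations are wrong.

Suppose that the prior is continuous and positive on a box, and that $q$ is continuous and strictly between $0$ and $1$ on the sampled region. When $M$ is proportional to the sample size $N$, the estimated log-likelihood has asymptotic variance $Nv(\theta)/M$ for an explicit function $v$. For fixed $L$ and large $N$ we prove the following (Theorem~\ref{tw:large}, constants rounded).
\begin{itemize}
\item If $\lim M/N>\max v/5.41$, the sampler is almost surely consistent.
\item If $\lim M/N<\max v/5.41$ and the limiting log-likelihood is nowhere locally constant, the sampler collapses onto at most $L$ points with positive probability. This holds for every initial condition, and for some initial conditions the probability is arbitrarily close to one.
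\item If $\lim M/N<\min v/(2.33+1.68(L-1))^2$, it collapses almost surely. The constant cannot be improved over the class of models considered.
\end{itemize}
Tempering fails in the second case because the temperatures adapt as well. Once the chains slow down at points of different likelihood, swaps become rare, and the algorithm responds by cooling all of them.

Section~\ref{sec:model} describes the data and the algorithm. Section~\ref{sec:stab} gives criteria valid for any positive continuous likelihood estimator and derives the thresholds. In Section~\ref{sec:var} we show that for the unbounded varicella priors no value of $M$ gives almost sure consistency. Two lemmas on non-adaptive chains are proved in the appendix.

\section{Bayesian inference for the model \eqref{eq:model}}\label{sec:model}

\subsection{Data model}

Subsample $j\in\{1,\dots,J\}$ consists of $N_j$ individuals, of whom $Y_j$ are susceptible. We put $N=\sum_jN_j$. Times and ages in subsample $j$ have a compactly supported density $\Psi_j$, and
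\[
Y_j\sim\mathrm{Bin}(N_j,p_j(\theta)),\qquad p_j(\theta)=\int\Psi_j\,q_\theta\,dt\,da .
\]
For each individual $i$ in subsample $j$, let $\hat p_{j,i}$ be the average of $q_\theta$ over $M$ points drawn from $\Psi_j$. All $NM$ points are independent. We denote their collection by $u$, its law by $\nu$ and the support of $\nu$ by $U$. The unbiased likelihood estimator of \cite{GMR} is
\begin{equation}\label{eq:est}
\hat L(\theta,u)=\prod_j\ \prod_{i\le Y_j}\hat p_{j,i}\prod_{Y_j<i\le N_j}(1-\hat p_{j,i}).
\end{equation}
Write $V=\log\hat L$ and $Z_\beta(\theta)=\int e^{\beta V(\theta,u)}\nu(du)$. For a prior density $f$, the posterior is $\pi(d\theta)\propto f(\theta)Z_1(\theta)\,d\theta$.

Until Section~\ref{sec:var} we make the following assumption.
\begin{itemize}
\item[(H)] The parameter set $H\subset\mathbb R^d$ is a compact box with nonempty interior, and $f$ is continuous and positive on $H$. The measure $\nu$ has full support in a compact metric space $U$, and $V:H\times U\to\mathbb R$ is continuous.
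\end{itemize}
The particular form \eqref{eq:est} is not used before Section~\ref{sec:large}.

\subsection{The adaptive algorithm}

The state consists of $L\ge1$ \emph{particles} $(\theta^\ell,u^\ell)\in H\times U$, one at each level $\ell$. The tuning parameters are scales $\sigma_1,\dots,\sigma_L>0$ and gaps $\rho_1,\dots,\rho_{L-1}>0$. The inverse temperatures are given by $\beta_1=1$ and $1/\beta_{\ell+1}=1/\beta_\ell+\rho_\ell$. Fix target rates $\alpha,\eta\in(0,1)$ and put $h_n=n^{-0.6}$. Iteration $n$ has three steps.

\begin{enumerate}
\item \emph{Propagation.} Independently at each level, draw $\xi\sim\mathcal N(0,\mathrm{Id})$ and $u'\sim\nu$, and put $\vartheta=\theta^\ell+\sigma_\ell\xi$. Move the particle to $(\vartheta,u')$ with probability
\[
A^\ell_n=\min\Big\{1,\frac{f(\vartheta)e^{\beta_\ell V(\vartheta,u')}}{f(\theta^\ell)e^{\beta_\ell V(\theta^\ell,u^\ell)}}\Big\},
\]
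where $A^\ell_n=0$ if $\vartheta\notin H$.
\item \emph{Swap.} For $\ell<L$ put
\[
S^\ell_n=\min\big\{1,e^{(\beta_\ell-\beta_{\ell+1})(V(\theta^{\ell+1},u^{\ell+1})-V(\theta^\ell,u^\ell))}\big\}.
\]
If $L\ge2$, choose $\ell<L$ uniformly and exchange the particles at levels $\ell$ and $\ell+1$ with probability $S_n^\ell$.
\item \emph{Adaptation.} Add $h_n(A^\ell_n-\alpha)$ to each $\log\sigma_\ell$, and add $h_n(S^\ell_n-\eta)$ to each $\log\rho_\ell$.
\end{enumerate}
This is Algorithm~2 of \cite{GMR}, read with all gaps updated at every iteration, as in \cite{MMV}. In \cite{GMR} the targets are $\alpha=0.1$ and $\eta=0.234$. An \emph{initial condition} is any choice of particles, scales and gaps.

We consider two events. The run is \emph{consistent}, denoted $\mathcal C$, if $n^{-1}\sum_{k\le n}\delta_{\theta^1_k}$ converges weakly to $\pi$. The run \emph{freezes}, denoted $\mathcal F$, if the position $\theta$ of every particle, followed through the swaps, converges. On $\mathcal F$ every limit of the empirical measure is carried by at most $L$ points. Hence $\mathcal C\cap\mathcal F=\emptyset$.

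\section{Stability of the adaptation}\label{sec:stab}

We first recall the closest results. The convergence theory of adaptive parallel tempering in \cite{MMV} uses exact likelihoods and confines the tuning parameters to compact sets. Vihola \cite{Vih} proved a law of large numbers for a single Metropolis chain with an unconstrained scale. His result concerns exact, sufficiently regular densities and target rates below $1/2$. Ergodicity of adaptive pseudo-marginal methods has been studied for mixtures with a fixed kernel \cite{SGH} and for adaptation of the Monte Carlo sample size \cite{APM}. Examples of other adaptive samplers that fail to converge are given in \cite{RR,LRR}.

A separate literature chooses $M$ to optimise the efficiency of a non-adaptive chain \cite{Pitt,DPDK,STRR,Schmon}. It leads to $M$ proportional to $N$, with a constant determined by the noise under the posterior. Our bounds concern consistency, and the constant for almost sure consistency is determined by the whole support of the prior.

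We borrow the comparison with a non-adaptive chain over blocks of iterations from \cite{RR,KY}. The Gaussian formulas for acceptance and swap rates are familiar from \cite{Pitt,DPDK,ARR}. The main new step is Lemma~\ref{lem:loc}. It describes these rates uniformly as the scales tend to zero, where the chain ceases to mix.

\subsection{Local equilibrium}

Let $u,u'\sim\nu$ be independent. For $0\le\beta'\le\beta\le1$ put
\[
X=e^{\beta V(\theta,u)+\beta'V(\theta',u')},\qquad X'=e^{\beta'V(\theta,u)+\beta V(\theta',u')},
\]
and define
\[
O_{\beta,\beta'}(\theta,\theta')=\frac{2\,\E\min(X,X')}{\E X+\E X'},
\]
\[
r_\beta(\theta)=O_{\beta,0}(\theta,\theta)=\frac{\E\min(e^{\beta V(\theta,u)},e^{\beta V(\theta,u')})}{Z_\beta(\theta)} .
\]
The function $O$ is the equilibrium swap rate of two particles held at $\theta$ and $\theta'$. The function $r_\beta$ is the equilibrium acceptance rate of a proposal of length zero. Both are continuous in all their arguments. We write $r=r_1$.

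The \emph{non-adaptive chain} omits step 3. It preserves the law
\[
\Pi\propto\prod_\ell f(\theta^\ell)e^{\beta_\ell V(\theta^\ell,u^\ell)}\,d\theta^\ell\,\nu(du^\ell),
\]
under which $\theta^1\sim\pi$. For this chain, $\av{\cdot}$ denotes the expected average of a quantity over the first $m$ iterations. Positions are read at the start of each iteration.

\begin{lem}\label{lem:erg}
Let $0<\sigma_-<\sigma_+$. The non-adaptive chains with $\sigma_\ell\in[\sigma_-,\sigma_+]$ for at least one $\ell$ converge to $\Pi$ in total variation, uniformly in the initial state and the tuning parameters.
\end{lem}

\begin{lem}\label{lem:loc}
For all $\varepsilon,\bar\sigma>0$ there are $m\in\mathbb N$ and $\delta>0$ such that, for every initial state, all gaps and all scales at most $\bar\sigma$,
\begin{align}
\big|\av{S^\ell}-\av{O_{\beta_\ell,\beta_{\ell+1}}(\theta^\ell,\theta^{\ell+1})}\big|&\le\varepsilon,\label{eq:S}\\
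\av{A^\ell}-\av{r_{\beta_\ell}(\theta^\ell)}&\le\varepsilon,\label{eq:Aup}\\
\av{A^\ell}-\av{r_{\beta_\ell}(\theta^\ell)}&\ge-\varepsilon\quad\text{if }\sigma_\ell\le\delta.\label{eq:Alow}
\end{align}
\end{lem}

We now transfer such estimates to the adaptive chain. Fix $m$ and call $n_0,n_0+m,n_0+2m,\dots$ the \emph{block times}. Let $\av{\cdot}_n$ refer to the non-adaptive chain with the state and tuning parameters of time $n$.

Within the block starting at $n$, each of $\log\sigma_\ell$, $\log\rho_\ell$ and $\beta_\ell$ changes by $O(h_n)$. The function $V$ is bounded, and Gaussian proposals with scales $\sigma,\sigma'$ are $O(|\log(\sigma/\sigma')|)$ apart in total variation. So the two chains can be coupled to make the same proposals and decisions throughout the block, with probability $1-O(h_n)$.

Let $y_n$ be one of $\pm\log\sigma_\ell$, $\pm\log\rho_\ell$, and write its increments as $h_n\zeta_n$. At block times the coupling gives
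\begin{equation}\label{eq:drift}
y_{n+m}-y_n=mh_n\big(\av{\zeta}_n+O(h_n)\big)+D_n,
\end{equation}
where the $D_n$ are martingale differences with $|D_n|\le2mh_n$. We call $\av\zeta_n$ the \emph{drift}. Since $\sum h_n^2<\infty$, the series $\sum D_n$ converges almost surely. By Doob's inequality its partial sums are uniformly small with probability tending to one as $n_0\to\infty$, whatever the state at time $n_0$. This has three consequences, for any $c,\varepsilon>0$ and $\bar y\in\mathbb R$.

\begin{itemize}
\item[(B1)] Almost surely, if the drift is at most $-c$ at all large block times with $y_n\ge\bar y$, then $\limsup y_n\le\bar y$.
\item[(B2)] Let $y_{n_0}\le\bar y$. Outside an event whose conditional probability tends to zero as $n_0\to\infty$, the sequence stays below $\bar y+\varepsilon$ for as long as the drift is at most $-c$ at each block time with $y_n\in[\bar y,\bar y+\varepsilon]$.
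\item[(B3)] Almost surely, if every $\log\sigma_\ell$ has drift at most $-c$ at all large block times, then the run freezes.
\end{itemize}
Indeed, an excursion above $\bar y$ with negative drift must end, because $\sum h_n=\infty$. Its height is at most $O(h_n)$ plus the oscillation of the partial sums of $\sum D_n$. This proves (B1) and (B2). In (B3), the scales are eventually at most $\exp(-c'n^{0.4})$ for some $c'>0$, so the lengths of the proposed moves are almost surely summable.

The conditional mean of $A^\ell_n$ is at most $|H|(2\pi\sigma_\ell^2)^{-d/2}$. By (B1) there is therefore a constant $\bar\sigma$ such that, almost surely, all scales are eventually below $\bar\sigma$. We use this $\bar\sigma$ in Lemma~\ref{lem:loc}. Finally:
\begin{itemize}
\item[(C)] Almost surely, if $\liminf_n\sigma_{\ell,n}>0$ for some $\ell$, then the run is consistent.
\end{itemize}
To see this, fix $g\in C(H)$ and $\varepsilon,\sigma_->0$. By Lemma~\ref{lem:erg}, for large $m$ we have $|\av{g(\theta^1)}-\pi(g)|\le\varepsilon$ whenever $\sigma_\ell\in[\sigma_-,\bar\sigma]$. The coupling and the strong law for bounded martingale differences give
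\[
\limsup_n\Big|\frac1n\sum_{k\le n}g(\theta^1_k)-\pi(g)\Big|\le\varepsilon
\]
almost surely on $\{\liminf\sigma_\ell>\sigma_-\}$. Countably many choices of $g,\varepsilon,\sigma_-$ give (C).

\subsection{Traps}

Fix $\Delta>0$ with $b:=1-(L-1)\Delta>0$. We call $(\theta_1,\dots,\theta_L)\in H^L$ a \emph{trap} if
\begin{align}
r_\beta(\theta_i)&<\alpha&&\text{for all $i$ and }b\le\beta\le1,\label{eq:T1}\\
O_{\beta,\beta'}(\theta_i,\theta_j)&<\eta&&\text{for all $i\ne j$ and }\beta-\beta'\ge\Delta.\label{eq:T2}
\end{align}
The trap is \emph{accessible} if, after renumbering, there are $u_i,u_i'\in U$ with
\begin{equation}\label{eq:T3}
\begin{aligned}
V(\theta_i,u_i)-V(\theta_i,u_i')&>b^{-1}\log(1/\alpha)&&(i\le L),\\
V(\theta_i,u_i)-V(\theta_{i+1},u_{i+1})&>\Delta^{-1}\log(1/\eta)&&(i<L).
\end{aligned}
\end{equation}

\begin{prop}\label{prop:trap}
Assume (H).
\begin{itemize}
\item[(a)] If every point of $H^L$ is a trap, then $\PP(\mathcal F)=1$ for every initial condition.
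\item[(b)] If the initial positions form a trap in the interior of $H^L$, then $\PP(\mathcal F)\to1$ as the initial scales and gaps tend to zero.
\item[(c)] If there is an accessible trap in the interior of $H^L$, then $\PP(\mathcal F)>0$ for every initial condition.
\end{itemize}
\end{prop}

\begin{proof}
Put $b_\ell=1-(\ell-1)\Delta$ and $\bar\rho_\ell=1/b_{\ell+1}-1/b_\ell$. The difference
\begin{equation}\label{eq:gap}
\beta_\ell-\beta_{\ell+1}=\frac{\beta_\ell^2\rho_\ell}{1+\beta_\ell\rho_\ell}
\end{equation}
increases in both $\beta_\ell$ and $\rho_\ell$, and equals $\Delta$ at $(b_\ell,\bar\rho_\ell)$.

Traps form an open subset of $H^L$. On a compact set of traps, \eqref{eq:T1} and \eqref{eq:T2} hold with a uniform margin, even after $b$ and $\Delta$ are slightly decreased. On such a set there are therefore $c,\varepsilon>0$ with two properties.
\begin{itemize}
\item[(P1)] If $\rho_k\le e^\varepsilon\bar\rho_k$ for $k<\ell$ and $\rho_\ell\ge\bar\rho_\ell$, then $O_{\beta_\ell,\beta_{\ell+1}}(\theta_i,\theta_j)\le\eta-3c$ for $i\neq j$.
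\item[(P2)] If $\rho_k\le e^\varepsilon\bar\rho_k$ for all $k$, then $r_{\beta_\ell}(\theta_i)\le\alpha-3c$ for all $i,\ell$.
\end{itemize}
We take $m$ from Lemma~\ref{lem:loc} with accuracy $c$.

(a) Use the compact set $H^L$. By \eqref{eq:S}, (P1), (B1) and induction on $\ell$, almost surely $\limsup\rho_\ell\le\bar\rho_\ell$ for every $\ell$. Now \eqref{eq:Aup}, (P2) and (B3) show that the run freezes.

(b) Choose $R>0$ such that the product of the closed balls $B(\theta_i,3R)$ lies in the interior of $H^L$ and consists of traps. Use this product as the compact set. Suppose that at time $n_0$
\begin{equation}\label{eq:entry}
\text{particle $i$ is in }B(\theta_i,R),\qquad\rho_\ell\le\bar\rho_\ell,\qquad\sigma_\ell\le n_0^{-2}\qquad\text{for all }i,\ell .
\end{equation}
We claim that, with conditional probability tending to one as $n_0\to\infty$, the run freezes and all later proposals lie in $H$.

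Let $T$ be the first block time at which some particle $i$ is outside $B(\theta_i,2R)$, or some $\rho_\ell\ge e^\varepsilon\bar\rho_\ell$, or some $\sigma_\ell\ge2n_0^{-2}$. Started at a block time before $T$, the non-adaptive chain stays in the balls of radius $3R$ for $m$ iterations with probability $1-o(1)$. So for large $n_0$, before $T$, the drift of $\log\rho_\ell$ is at most $-c$ whenever $\rho_\ell\ge\bar\rho_\ell$. The drift of every $\log\sigma_\ell$ is at most $-c$ as well.

By (B2) and \eqref{eq:drift}, with probability $1-o(1)$ we have, for all $n_0\le n\le T$,
\[
\rho_{\ell,n}<e^\varepsilon\bar\rho_\ell,\qquad
\sigma_{\ell,n}<\hat\sigma_n:=2n_0^{-2}\exp\Big(-\frac c2\sum_{n_0<k\le n}h_k\Big).
\]
Now $\sum_{n\ge n_0}\hat\sigma_n=O(n_0^{-1.4})$. By Markov's inequality, $\sum_{n\ge n_0}\hat\sigma_n\sum_\ell|\xi^\ell_{n+1}|<R$ with probability $1-o(1)$. On these two events $T=\infty$, and the total length of the proposed moves is less than $R$. This proves the claim.

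For fixed $n_0$, the logarithms of the tuning parameters change by at most $\sum_{n\le n_0}h_n$ up to time $n_0$. Hence the probability of \eqref{eq:entry} tends to one as the initial scales and gaps tend to zero. This proves (b).

(c) By the claim, it suffices to show that \eqref{eq:entry} has positive probability for every large $n_0$. Consider the following deterministic scenario. In the first iteration, level $\ell$ proposes and accepts $(\theta_\ell,u_\ell)$. In every later iteration it proposes and rejects $(\theta_\ell,u'_\ell)$. All swaps are rejected. Each of these decisions has positive probability, by \eqref{eq:T3} and $\beta_1>\dots>\beta_L>0$.

In this scenario, \eqref{eq:T3} keeps $S^\ell_n$ below $\eta$ by a fixed margin whenever $\beta_\ell-\beta_{\ell+1}\ge\Delta'$, for some $\Delta'<\Delta$. By \eqref{eq:gap} and induction on $\ell$, $\limsup\rho_\ell<\bar\rho_\ell$. Thus eventually all $\beta_\ell\ge b$, and $A^\ell_n$ stays below $\alpha$ by a fixed margin. The scales are then $O(\exp(-c'n^{0.4}))$. So \eqref{eq:entry} holds with strict inequalities for every large $n_0$.

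Fix such an $n_0$. By continuity, \eqref{eq:entry} still holds if the same decisions are made and the first $n_0$ proposals at each level are close enough to the prescribed ones. This event has positive probability, because Gaussian densities are positive and $\nu$ has full support.
\end{proof}

\subsection{Criteria for consistency}

\begin{tw}\label{tw:gen}
Assume (H). For every $L$ and every initial condition:
\begin{itemize}
\item[(i)] if $\min_Hr>\alpha$, then $\PP(\mathcal C)=1$;
\item[(ii)] if $\pi(r)>\alpha$, then $\PP(\mathcal C)>0$.
\end{itemize}
For $L=1$ both conditions are sharp. For every initial condition:
\begin{itemize}
\item[(iii)] if $\min_Hr<\alpha$, then $\PP(\mathcal F)>0$;
\item[(iv)] if $\pi(r)<\alpha$, then $\PP(\mathcal C)=0$.
\end{itemize}
\end{tw}

{\it Remark:} An exact likelihood has $r\equiv1$. So (i) also proves consistency of ordinary adaptive parallel tempering for positive continuous densities on a box. It needs no constraint on the scales or gaps, and it allows every target rate $\alpha\in(0,1)$.

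\begin{proof}
(i) Apply \eqref{eq:Alow} with $\ell=1$ and $\varepsilon=(\min r-\alpha)/2$. The drift of $\log\sigma_1$ is eventually at least $\varepsilon$ whenever $\sigma_1\le\delta$. By (B1) for $-\log\sigma_1$ we get $\liminf\sigma_1\ge\delta$, and (C) applies.

(ii) The stationary mean of $A^1$ depends only on $\sigma_1$, and it tends to $\pi(r)$ as $\sigma_1\to0$. By Lemma~\ref{lem:erg} there are $\sigma_0,c>0$ and $m$ such that $\log\sigma_1$ has drift at least $c$ whenever $\sigma_1\in[\sigma_0/2,\sigma_0]$.

A proposal close enough to the current particle has $A^1_n>(1+\alpha)/2$, and such a proposal always has positive probability. Hence $\PP(\sigma_{1,n_0}\ge\sigma_0)>0$ for every large $n_0$. By (B2), with positive probability $\sigma_1>\sigma_0/2$ at all later times. Now use (C).

(iii) Choose an interior point $\theta_1$ with $r(\theta_1)<\alpha$. Here $b=1$, so $\theta_1$ is a trap. It is accessible, because
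\[
\exp\big(\min_uV(\theta_1,u)-\max_uV(\theta_1,u)\big)\le r(\theta_1)<\alpha .
\]
Apply Proposition~\ref{prop:trap}(c).

(iv) By \eqref{eq:Aup}, the coupling and the martingale strong law, almost surely
\[
\limsup_n\frac1n\sum_{k\le n}\big(A^1_k-r(\theta^1_{k-1})\big)\le0 .
\]
On $\mathcal C$ this gives $\limsup n^{-1}\sum_{k\le n}A^1_k\le\pi(r)<\alpha$. Summation by parts yields $\log\sigma_{1,n}\le-cn^{0.4}$ for large $n$. So almost every consistent run freezes. Since $\mathcal C\cap\mathcal F=\emptyset$, we get $\PP(\mathcal C)=0$.
\end{proof}

{\it Remark:} Under (H), the obstruction disappears if the target rate is made relative. Let
\[
\tilde A^\ell_n=\min\{1,e^{\beta_\ell(V(\theta^\ell,u')-V(\theta^\ell,u^\ell))}\},
\]
and replace $\alpha$ in step 3 by $\tau\tilde A^\ell_n$, with $\tau\in(0,1)$ fixed. Since $\tilde A^\ell_n$ is bounded away from zero, the scales remain bounded above. The proof of Lemma~\ref{lem:loc} also gives $|\av{\tilde A^1}-\av{r(\theta^1)}|\le\varepsilon$, because the two quantities have equal means in both equilibria used there. For $\sigma_1\le\delta$ the drift is then at least $(1-\tau)\min r-2\varepsilon$, which is positive for small $\varepsilon$. By (B1) and (C), the modified sampler is almost surely consistent at every noise level.

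\subsection{The threshold for the number of Monte Carlo points}\label{sec:large}

We return to the estimator \eqref{eq:est}. Let $H$ and $f$ be as in (H). Assume that $q_\theta(t,a)$ is jointly continuous, with values in $(0,1)$, on each set $H\times\operatorname{supp}\Psi_j$. Then (H) holds. The assumption is satisfied if $\lambda$ is positive and jointly continuous and the supports lie in $\{a>0\}$.

Fix the model and $L$. Let $N\to\infty$ with
\[
Y_j/N\to w_j,\qquad(N_j-Y_j)/N\to w_j',\qquad M/N\to\kappa\in[0,\infty).
\]
The limiting log-likelihood and the noise coefficient are
\begin{align*}
I(\theta)&=\sum_j\big[w_j\log p_j(\theta)+w_j'\log(1-p_j(\theta))\big],\\
v(\theta)&=\sum_j\operatorname{Var}_{\Psi_j}(q_\theta)\Big[\frac{w_j}{p_j(\theta)^2}+\frac{w_j'}{(1-p_j(\theta))^2}\Big].
\end{align*}
With $\Phi$ the standard normal distribution function, put
\[
z_\alpha=\Phi^{-1}(1-\alpha/2),\qquad z_\eta=\Phi^{-1}(1-\eta/2),\qquad s_L=\sqrt2\,\big(z_\alpha+(L-1)z_\eta\big).
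\]
For the target rates of \cite{GMR}, $s_1^2\approx5.41$ and $s_5^2\approx82.1$.

\begin{tw}\label{tw:large}
Under these assumptions, the following statements hold for all sufficiently large $N$.
\begin{itemize}
\item[(i)] If $\kappa>\max v/s_1^2$, then $\PP(\mathcal C)=1$ for every initial condition.
\item[(ii)] If $\kappa<\max v/s_1^2$ and $I$ is not constant on any nonempty open set, then $\PP(\mathcal F)>0$ for every initial condition. The supremum of $\PP(\mathcal F)$ over initial conditions is one.
\item[(iii)] If $\kappa<\min v/s_L^2$, then $\PP(\mathcal F)=1$ for every initial condition.
\item[(iv)] If $q_\theta$ does not depend on $\theta$ and $\kappa>v/s_L^2$, then $\PP(\mathcal C)=1$ for every initial condition.
\end{itemize}
\end{tw}

{\it Remark:} The degenerate models in (iv) serve two purposes. They show that $s_L$ in (iii) cannot be replaced by a smaller constant valid for all models. They also show that for $L\ge2$ the condition on $I$ in (ii) cannot be omitted.

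\begin{proof}
Put $\bar\beta=(\beta+\beta')/2$, $t=(\beta-\beta')/2$ and $G=t\,(V(\theta,u)-V(\theta',u'))$. Let $\tilde\E$ be the expectation after the law of $(u,u')$ is tilted by $e^{\bar\beta(V(\theta,u)+V(\theta',u'))}$. Then
\begin{equation}\label{eq:tilt}
O_{\beta,\beta'}(\theta,\theta')=\frac{\tilde\E\,e^{-|G|}}{\tilde\E\cosh G}.
\end{equation}
Write $W_\theta=\hat L(\theta,u)/Z_1(\theta)=\prod_{i=1}^N(1+e_i)$. The $e_i$ are independent, and each is an average of $M$ independent, bounded, centred variables. Uniformly in $\theta$ we have
\[
0<c\le1+e_i\le C,\qquad\E|e_i|^3\le CM^{-3/2},\qquad\sum_i\E e_i^2=\frac NM\big(v(\theta)+o(1)\big).
\]

\emph{Step 1: the rates for $\kappa>0$.} Put $s(\theta)^2=v(\theta)/\kappa$. For every complex $z$, Taylor's formula gives
\[
\E(1+e_i)^z=1+\tfrac12z(z-1)\E e_i^2+O(M^{-3/2}).
\]
Hence $\E W_\theta^z\to\exp(z(z-1)s(\theta)^2/2)$ uniformly in $\theta$. So $\log W_\theta$ is asymptotically Gaussian with variance $s(\theta)^2$, and each of its exponential moments is bounded.

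We have $G=\mu_N+t(\log W_\theta-\log W_{\theta'})$, where $\mu_N=t\log(Z_1(\theta)/Z_1(\theta'))$. Consider any subsequence along which $\theta,\theta',\beta,\beta'$ converge and $\mu_N$ converges in $[-\infty,\infty]$. If $|\mu_N|\to\infty$, then \eqref{eq:tilt} tends to zero. Otherwise its limit is the same ratio for a Gaussian variable of variance $\omega^2=t^2(s(\theta)^2+s(\theta')^2)$. The numerator is largest, and the denominator smallest, when this variable has mean zero. Their values are then $2e^{\omega^2/2}\Phi(-\omega)$ and $e^{\omega^2/2}$. Thus, uniformly in all arguments,
\begin{equation}\label{eq:gauss}
O_{\beta,\beta'}(\theta,\theta')\le2\Phi\Big(-\frac{\beta-\beta'}2\sqrt{s(\theta)^2+s(\theta')^2}\Big)+o(1).
\end{equation}
For $\theta=\theta'$ the mean is zero by symmetry, so equality holds up to $o(1)$. In particular, uniformly,
\begin{equation}\label{eq:r}
r_\beta(\theta)\to2\Phi\big(-\beta s(\theta)/\sqrt2\big).
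\end{equation}
For fixed $\theta,\theta'$ with $I(\theta)\ne I(\theta')$, we have $|\mu_N|\to\infty$ when $\beta-\beta'\ge\Delta>0$. In that case $O_{\beta,\beta'}(\theta,\theta')\to0$ uniformly in such $\beta,\beta'$.

\emph{Step 2: the rates for $\kappa=0$.} Let $\theta$ range over a compact set on which $v>0$. Under the tilted law the variables $\log(1+e_i)$ remain independent. The law of each changes by a density bounded above and away from zero. The variance of their sum is therefore at least $cN/M\to\infty$. The sum of their third absolute central moments is at most $CNM^{-3/2}$.

By the Berry--Esseen theorem, the tilted probability that $V(\theta,u)$ lies in an interval of given length tends to zero, uniformly in the position of the interval. By \eqref{eq:tilt}, $O_{\beta,\beta'}(\theta,\theta')\to0$ uniformly when $\beta-\beta'$ is bounded away from zero. The same holds for $r_\beta(\theta)$ when $\beta$ is bounded away from zero.

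\emph{Step 3: the four assertions.} Part (i) follows from \eqref{eq:r} and Theorem~\ref{tw:gen}(i).

For (ii), choose interior points $\theta_1,\dots,\theta_L$ with $v(\theta_i)>\kappa s_1^2$ and distinct values $I(\theta_i)$. Choose $\Delta$ so small that $b>0$ and $b^2v(\theta_i)>\kappa s_1^2$ for all $i$. By Steps 1 and 2, these points form a trap for large $N$.

The function $V(\theta_i,\cdot)$ is a sum of $N$ uniformly bounded terms depending on separate coordinates of $u$. Since $v(\theta_i)>0$, at least $cN$ of these terms have oscillation at least $c$. Changing one term at a time shows that the range of $V(\theta_i,\cdot)$ has gaps of bounded length, while its diameter tends to infinity. For large $N$ we can therefore choose values $V(\theta_i,u_i)$ that are as far from each other, and from the respective minima, as \eqref{eq:T3} requires. After renumbering, the trap is accessible. Proposition~\ref{prop:trap}(b) and (c) give (ii).

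For (iii), take $\Delta=\sqrt2z_\eta/s_L$, so that $b=\sqrt2z_\alpha/s_L$. If $\kappa>0$, then $\min s>s_L$, and \eqref{eq:gauss} shows that every point of $H^L$ is a trap for large $N$. If $\kappa=0$, this follows from Step 2. Apply Proposition~\ref{prop:trap}(a).

For (iv), keep these $\Delta$ and $b$. Now $s<s_L$, and equality holds in \eqref{eq:gauss}. For large $N$ we thus have $O_{\beta,\beta'}>\eta$ when $\beta-\beta'\le\Delta$, and $r_\beta>\alpha$ when $\beta\le b$. By continuity, both inequalities hold with a margin on slightly larger ranges. By \eqref{eq:S}, \eqref{eq:gap}, (B1) for $-\log\rho_\ell$ and induction, $\liminf\rho_\ell\ge\bar\rho_\ell$ for all $\ell$. Hence $\limsup\beta_L\le b$. Then \eqref{eq:Alow} and (B1) give $\liminf\sigma_L>0$, and (C) applies.
\end{proof}

{\it Remark:} The scaling analysis of \cite{STRR} recommends a log-likelihood variance of $3.283$ and an acceptance rate of $7\%$. For $\alpha=0.07$ we have $s_1^2\approx6.57$. Suppose that $M$ is tuned to this recommendation at the posterior mode. Then the threshold in (ii) is crossed as soon as $v$ somewhere on $H$ exceeds about twice its value at the mode.

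{\it Remark:} There is also a sufficient condition valid for every $N$. Let $v_N$ be defined like $v$, with the observed frequencies. Then $\E W_\theta^2\le\exp(Nv_N(\theta)/M)$. Put $Q(x)=\PP(W_\theta>x)$, so that $\int Q=1$ and $\int Q^2=r(\theta)$. For $x_0>0$, the Cauchy--Schwarz inequality gives
\[
1\le\int_0^{x_0}Q(x)\Big(1-\frac x{x_0}\Big)dx+\frac{\E W_\theta^2}{2x_0}\le\sqrt{\frac{r(\theta)x_0}3}+\frac{\E W_\theta^2}{2x_0}.
\]
The choice $x_0=\frac32\E W_\theta^2$ yields $r(\theta)\ge8/(9\E W_\theta^2)$. By Theorem~\ref{tw:gen}(i), for $\alpha=0.1$ the sampler is almost surely consistent whenever
\begin{equation}\label{eq:finite}
M>N\max_Hv_N/2.18 .
\end{equation}

\section{Application: the varicella model}\label{sec:var}

The force of infection fitted in \cite{GMR} is
\[
\lambda_\theta(t,a)=\lambda_1(a)\big(\sin(\gamma_1t+\gamma_2)+1+\gamma_3\big),
\]
where $\lambda_1$ takes values $c_1,\dots,c_4$ on four age groups. We let the first group begin at birth, as in the closed formula for $q$ in \cite{GMR}, and we let the last group cover all remaining ages. The parameters $c_i,\gamma_1,\gamma_3$ have exponential priors, and $\gamma_2$ is uniform on $[0,2\pi)$. The $\Psi_j$ are smoothed age-by-year boxes, with compact supports in $\{a>0\}$. The published computation has $N=1244$, $M=250$ and $L=5$.

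\begin{tw}\label{tw:var}
Consider this model with these priors, and any data containing at least one susceptible individual. For all $M\ge1$, $L\ge1$ and $\alpha,\eta\in(0,1)$, the algorithm freezes with positive probability from every initial condition.
\end{tw}

\begin{proof}
Fix interior values of $\gamma_1,\gamma_2,\gamma_3$. For $x\ge1$ let $\theta(x)$ be the parameter with $c_1=\dots=c_4=x$. Then $q_{\theta(x)}=e^{-x\Lambda}$, where
\[
\Lambda(t,a)=\int_0^a\big(\sin(\gamma_1(t-a+a')+\gamma_2)+1+\gamma_3\big)\,da'\ge\gamma_3a .
\]
For each susceptible individual, take the minimum of $\Lambda$ over the $M$ points assigned to that individual. Let $\Xi(u)$ be the sum of these minima.

An average of $M$ positive numbers is within a factor $M$ of the largest of them. The factors $1-\hat p_{j,i}$ are bounded away from zero for $x\ge1$. Hence, uniformly in $x\ge1$ and $u\in U$,
\begin{equation}\label{eq:Xi}
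V(\theta(x),u)=-x\,\Xi(u)+O(1).
\end{equation}
The function $\Xi$ is continuous and positive on the compact set $U$. The level sets of $\Lambda$ are Lebesgue null, because $\Lambda$ increases strictly along characteristics. So the distribution function $F$ of $\Xi$ is continuous, and $\Xi$ is not constant.

Take $\Delta=1/(2L)$, so that $b>1/2$. By \eqref{eq:Xi} and symmetry,
\[
r_\beta(\theta(x))\le C\,\frac{\E[e^{-\beta x\Xi}F(\Xi)]}{\E e^{-\beta x\Xi}} .
\]
As $x\to\infty$, the tilted law of $\Xi$ concentrates at $\min\Xi$, where $F$ vanishes. So the right-hand side tends to zero uniformly in $\beta\in[b,1]$. Thus \eqref{eq:T1} holds for large $x$. The first line of \eqref{eq:T3} can then be satisfied too, since the oscillation of $V(\theta(x),\cdot)$ tends to infinity.

Given $K$, choose $x_1<\dots<x_L$ large and so widely spaced that
\[
\min_uV(\theta(x_i),u)-\max_uV(\theta(x_{i+1}),u)>K .
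\]
This is possible because $\min\Xi>0$. By \eqref{eq:tilt}, the swap rates in \eqref{eq:T2} are at most $e^{-\Delta K/2}$. For large $K$, the points $\theta(x_i)$ therefore form an accessible trap.

Enclose these points in the interior of a compact box $H$ that lies inside the open parameter set. The prior restricted to $H$ satisfies (H). The deterministic scenario in the proof of Proposition~\ref{prop:trap}(c) does not use boundedness of the parameter set. So \eqref{eq:entry} has positive probability for every large $n_0$. From then on, the algorithm agrees with its restriction to $H$ for as long as all proposals lie in $H$. The claim following \eqref{eq:entry} completes the proof.
\end{proof}

{\it Remark:} If the prior is restricted to a compact box inside the open parameter set, then \eqref{eq:finite} gives an explicit sufficient value of $M$. Theorem~\ref{tw:large}(i) and (ii) give the asymptotic threshold, provided some $w_j>0$. Indeed, $I$ is real analytic and $I(\theta(x))\to-\infty$, so $I$ is not constant on any open set.

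\section{Concluding remarks}

An unbiased likelihood estimator guarantees the correct stationary distribution for every $M$. For the adaptive sampler of \cite{GMR}, almost sure convergence requires more. Under the assumptions of Theorem~\ref{tw:large}(ii), the estimator \eqref{eq:est} needs asymptotically $N^2\max v/s_1^2$ evaluations of $q$ per likelihood estimate, and any larger constant suffices. No fixed number of temperatures lowers this requirement.

The lower bound concerns adaptation that continues indefinitely, with a fixed target rate and no lower limit on the scales. On a box, the relative target described after Theorem~\ref{tw:gen} removes it. The traps in Theorem~\ref{tw:var} lie in the tail of the prior, and the probability of reaching them from a reasonable starting point may be extremely small. We do not suggest that the estimates reported in \cite{GMR} are affected.

We have not treated the cases of equality in Theorems~\ref{tw:gen} and~\ref{tw:large}. For $L\ge2$ and a given model, it also remains to find the exact boundary between failure with positive probability and failure with probability one.

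\begin{thebibliography}{99}
\bibitem{GMR} P. Gwiazda, B. Miasojedow, M. Rosi\'nska, Bayesian inference for age-structured population model of infectious disease with application to varicella in Poland, arXiv:1602.08861 (2016).
\bibitem{AR} C. Andrieu, G.O. Roberts, The pseudo-marginal approach for efficient Monte Carlo computations, Ann. Statist. 37 (2009).
\bibitem{MMV} B. Miasojedow, E. Moulines, M. Vihola, An adaptive parallel tempering algorithm, J. Comput. Graph. Statist. 22 (2013).
\bibitem{MG} I. Murray, M.M. Graham, Pseudo-marginal slice sampling, AISTATS (2016).
\bibitem{Vih} M. Vihola, On the stability and ergodicity of adaptive scaling Metropolis algorithms, Stochastic Process. Appl. 121 (2011).
\bibitem{SGH} C. Sherlock, A. Golightly, D.A. Henderson, Adaptive, delayed-acceptance MCMC for targets with expensive likelihoods, arXiv:1509.00172.
\bibitem{APM} Adaptive pseudo-marginal algorithm, arXiv:2509.24820 (2025).
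\bibitem{RR} G.O. Roberts, J.S. Rosenthal, Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms, J. Appl. Probab. 44 (2007).
\bibitem{LRR} K. {\L}atuszy\'nski, G.O. Roberts, J.S. Rosenthal, Adaptive Gibbs samplers and related MCMC methods, Ann. Appl. Probab. 23 (2013).
\bibitem{Pitt} M.K. Pitt, R.S. Silva, P. Giordani, R. Kohn, On some properties of Markov chain Monte Carlo simulation methods based on the particle filter, J. Econometrics 171 (2012).
\bibitem{DPDK} A. Doucet, M.K. Pitt, G. Deligiannidis, R. Kohn, Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator, Biometrika 102 (2015).
\bibitem{STRR} C. Sherlock, A.H. Thiery, G.O. Roberts, J.S. Rosenthal, On the efficiency of pseudo-marginal random walk Metropolis algorithms, Ann. Statist. 43 (2015).
\bibitem{Schmon} S.M. Schmon, G. Deligiannidis, A. Doucet, M.K. Pitt, Large-sample asymptotics of the pseudo-marginal method, Biometrika 108 (2021).
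\bibitem{KY} H.J. Kushner, G.G. Yin, Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed., Springer, 2003.
\bibitem{ARR} Y.F. Atchad\'e, G.O. Roberts, J.S. Rosenthal, Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo, Stat. Comput. 21 (2011).
\end{thebibliography}

\appendix
\section{Proofs for the non-adaptive chain}

By (H), every proposal inside $H$ and every swap is accepted with probability bounded away from zero, uniformly in the state and the temperatures. The constants $c,C>0$ below have the same uniformity.

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
Let $\mu$ be the product of the uniform law on $H$ and $\nu$. Each factor of $\Pi$ lies between $C^{-1}\mu$ and $C\mu$. So every propagation kernel $K_\ell$ satisfies $\mu K_\ell\ge C^{-2}\mu$, whatever its scale. At a level $\ell_*$ whose scale is in $[\sigma_-,\sigma_+]$, we have $K_{\ell_*}(z,\cdot)\ge c\mu$ for every $z\in H\times U$.

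Prescribe a sequence of $k=k(L)$ adjacent swaps, one per iteration, during which every particle undergoes propagation at level $\ell_*$. (For $L=1$ take a single iteration.) The $k$-step kernel dominates a constant times the kernel in which these swaps are forced. Under the latter kernel the particles move independently, and each ends with a law that dominates $c\mu$. Hence the $k$-step kernel dominates $c\Pi$. This is a uniform Doeblin condition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $\sigma_*=\max_\ell\sigma_\ell$, attained at level $\ell_*$. Steps 1 to 3 treat small $\sigma_*$, and Step 4 treats the remaining range.

\emph{Step 1: the immobile chain.} Set all scales equal to zero and label the particles. Their positions $\theta_1,\dots,\theta_L$ are now fixed. The state consists of an assignment $\chi$ of particles to levels, together with $u^1,\dots,u^L$. Both propagation and swaps preserve
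\[
\Pi^0(\chi,du)\propto\prod_\ell e^{\beta_\ell V(\theta_{\chi(\ell)},u^\ell)}\nu(du^\ell).
\]
Let $P$ be the transition kernel and $k=L^2$. Every assignment can be reached in between $1$ and $k$ iterations. After each propagation, the law of the auxiliary variables dominates $c\nu^{\otimes L}$. Therefore $\bar P:=k^{-1}\sum_{j=1}^kP^j\ge c\Pi^0$.

The average $P_m=m^{-1}\sum_{j<m}P^j$ is within $2ki/m$ of $P_m\bar P^i$ in total variation. The latter is within $2(1-c)^i$ of $\Pi^0$. So $P_m\to\Pi^0$ uniformly in the positions, the temperatures and the initial state.

Under $\Pi^0$, conditioning on $\chi$ gives $\E A^\ell=\E r_{\beta_\ell}(\theta^\ell)$. For the swap rate, condition on the unordered pair of particles at levels $\ell$ and $\ell+1$. The two orders have weights $X$ and $X'$, and each weight multiplied by its swap probability equals $\min(X,X')$. Thus
\begin{equation}\label{eq:stat}
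\E S^\ell=\E\,O_{\beta_\ell,\beta_{\ell+1}}(\theta^\ell,\theta^{\ell+1}).
\end{equation}
Hence there is a block length $m_0$ for which the immobile chain satisfies \eqref{eq:S}--\eqref{eq:Alow} with accuracy $\varepsilon/2$.

\emph{Step 2: proposals rarely leave $H$.} We show that
\begin{equation}\label{eq:bdry}
\lim_{m\to\infty}\ \limsup_{\sigma_*\to0}\ \sup\ \av{\mathbf 1\{\text{some proposal lies outside }H\}}=0,
\end{equation}
where the supremum is over initial states and the other tuning parameters.

Fix a face of $H$. Let $y^\ell$ and $\tilde y^\ell$ be the distances from $\theta^\ell$ to this face and to the opposite one, divided by $\sigma_*$. Put $\epsilon=m^{-1/2}$ and
\[
\Gamma=\sum_\ell\epsilon^{-1}\big(1-e^{-\epsilon y^\ell}\big)\in[0,L/\epsilon].
\]
Swaps do not change $\Gamma$.

Consider propagation at level $\ell$. Put $t_\ell=\sigma_\ell/\sigma_*\le1$, let $\xi_1$ be the inward normal component of $\xi$, and let $\varphi$ be the standard normal density. By Taylor's formula, the expected contribution to the increment of $\Gamma$ is at least
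\[
t_\ell\,e^{-\epsilon y^\ell}\,\E[\xi_1A^\ell]-\epsilon/2 .
\]
By uniform continuity of $V$ and $\log f$, as $\sigma_*\to0$ we have uniformly
\[
\E[\xi_1A^\ell]=k_\ell\big(\varphi(y^\ell/t_\ell)-\varphi(\tilde y^\ell/t_\ell)\big)+o(1),\qquad c\le k_\ell\le1 .
\]
Here $k_\ell$ is the mean acceptance probability of a proposal of length zero from the current particle, times the probability that the other coordinates of $\vartheta$ remain in the box.

Since $y^\ell+\tilde y^\ell\to\infty$, we have $e^{-\epsilon y^\ell}\varphi(\tilde y^\ell/t_\ell)=o(1)$ for fixed $m$. Discard the nonnegative terms with $\ell\ne\ell_*$. The expected increment of $\Gamma$ is then at least $ce^{-y^{\ell_*}}\varphi(y^{\ell_*})-L\epsilon-o(1)$. Summing over $m$ iterations gives
\[
c\,\av{e^{-y^{\ell_*}}\varphi(y^{\ell_*})}\le2Lm^{-1/2}+o(1).
\]
There are finitely many faces. So for each $R$, the expected fraction of iterations with $\theta^{\ell_*}$ within $R\sigma_*$ of $\partial H$ vanishes in the double limit of \eqref{eq:bdry}.

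The same holds at every other level $\ell$. Indeed, suppose that the particle at level $\ell$ is within $R\sigma_*$ of $\partial H$. With probability at least $c$, the next $|\ell-\ell_*|$ swaps carry it to level $\ell_*$ while its proposals have $|\xi|\le1$. It is then within $(R+L)\sigma_*$ of $\partial H$.

Finally, a proposal made from distance greater than $R\sigma_*$ leaves $H$ with probability at most $\PP(|\xi|>R)$. Letting $R\to\infty$ proves \eqref{eq:bdry}.

\emph{Step 3: small $\sigma_*$.} Split $m_1$ iterations into stretches of length $m_0$, where $m_1$ is a multiple of $m_0$. On each stretch, couple the chain with an immobile chain started from the same state. Use the same auxiliary proposals, swap indices and uniform variables for the decisions.

Unless a proposal leaves $H$, uniform continuity shows that all decisions agree, apart from an event of probability $o(1)$ as $\sigma_*\to0$. When they agree, the quantities averaged in \eqref{eq:S}--\eqref{eq:Alow} differ by $o(1)$ in mean. The expected fraction of stretches containing a proposal outside $H$ is at most $m_0$ times the average in \eqref{eq:bdry}. Choose first $m_1$ large and then $\delta_1\in(0,\bar\sigma)$ small. All three inequalities then hold with block length $m_1$ whenever $\sigma_*\le\delta_1$.

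\emph{Step 4: $\delta_1\le\sigma_*\le\bar\sigma$.} By Lemma~\ref{lem:erg}, for a large block length $m_2$ all the averages are within $\varepsilon/4$ of their stationary values. Identity \eqref{eq:stat} holds under $\Pi$ by the same conditioning as before.

Put $X_\theta=f(\theta)e^{\beta_\ell V(\theta,u)}$ and $Q_\theta(x)=\PP(X_\theta>x)$. With $\varphi_\sigma$ the proposal density, the stationary means are
\[
\E A^\ell=\frac{\int_H\int_H\varphi_{\sigma_\ell}(\theta-\vartheta)\int_0^\infty Q_\theta Q_\vartheta\,dx\,d\vartheta\,d\theta}{\int_H\E X_\theta\,d\theta},
\]
\[
\E r_{\beta_\ell}(\theta^\ell)=\frac{\int_H\int_0^\infty Q_\theta^2\,dx\,d\theta}{\int_H\E X_\theta\,d\theta}.
\]
The first is at most the second, because $2Q_\theta Q_\vartheta\le Q_\theta^2+Q_\vartheta^2$. Their difference tends to zero as $\sigma_\ell\to0$, uniformly in $\beta_\ell\in[0,1]$, by uniform continuity and because $\partial H$ is Lebesgue null. This gives \eqref{eq:S}--\eqref{eq:Alow} with block length $m_2$ and a suitable $\delta$.

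The inequalities hold for every initial state, so they remain true when the block length is replaced by a multiple. The length $m=m_1m_2$ covers both ranges of $\sigma_*$.
\end{proof}

\end{document}
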